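# Sparse Exact Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized unlearning changes a subset of a network's weights, and the size of that subset is usually tuned by hand. We determine how many weights must change for the result to have exactly the distribution of a retrained model. For ordinary training from Gaussian initialization, with no added noise, the answer is an explicit coordinatewise cost between the two learned updates. The error is a vanishing fraction of the weights whenever training has low rank, as it does for SGD and sharpness-aware minimization (SAM) on sufficiently wide networks of any depth. A companion law replaces rank by accumulated sharpness. The upper bound comes from Sparse Reflection, which turns a dense unlearning update into a sparse one with the same output distribution. In a signal-noise CNN with small initialization, the law separates the two optimizers. At equal training loss, exact unlearning must rewrite almost every weight after SGD, but only an $\widetilde O(\sqrt{n/d})$ fraction after SAM. We also prove that thresholded saliency masks can fail at every fixed density below one, even when sampled masks of vanishing density succeed.

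## 1 Introduction

Many unlearning methods assume that the influence of a forget set can be removed through a small part of the model. SalUn (Fan et al., 2024) updates only the weights with large forget gradients. Sharp MinMax (Tang and Khanna, 2025) also thresholds this gradient, and reserves 5% or 30% of the weights for forgetting, depending on the dataset. Yet a training sample generally moves every weight. How many weights must change to remove it? Which ones should they be? Does the answer depend on how the model was trained?

Tang and Khanna link the difficulty of unlearning to memorization and sharpness. Building on Kou et al. (2023) and Chen et al. (2023), they study SGD and SAM in a two-layer CNN. Their theorems concern test error after unlearning. They do not compare the unlearned and retrained distributions, and the mask size is chosen empirically. Existing exact methods obtain their guarantees by redesigning training, for example with shards (Bourtoule et al., 2021) or added noise (Ullah et al., 2021).

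We answer the three questions for unmodified training. Our starting point is that a trained network keeps its Gaussian initialization in every direction that training never examined. This leftover randomness lets a small shift of all weights be imitated exactly by larger changes to a few. The obstacle is that the trained weights are neither independent nor, in general, absolutely continuous. We overcome it with a small set of slack weights, and prove a matching lower bound against every unlearning procedure.

We make four contributions.

**A Sharp Edit Law:** For training of rank $q$ on $D$ weights, we determine the optimal fraction of edited weights up to $O(\sqrt{q/D})$. For smooth losses, we give a version whose error is controlled by Hessian traces along the trajectory.

**Lossless Sparsification:** Sparse Reflection reproduces the output distribution of a dense procedure, such as retraining or NegGrad, with few edits. In overparameterized least squares with Gaussian features, deleting one sample costs $\Theta(n+|e|\sqrt D)$ edits, where $e$ is its leave-one-out residual and $1\le|e|\le\sqrt D$.

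**A Separation of SAM from SGD:** In the CNN, the optimal fraction is an arctangent of the noise memorization coefficients. With small initialization, it tends to one after SGD and to zero after SAM.

**Limits of Saliency Masks:** After SGD, masks obtained by thresholding gradients leave the model almost perfectly distinguishable from retraining. Sampled masks can avoid this failure.

## 2 Preliminaries

### 2.1 Data and Model Construction

The training set $\mathcal S$ has $n$ samples, the forget set $\mathcal F\subset\mathcal S$ has $k\ge1$ samples, and $\mathcal R=\mathcal S\setminus\mathcal F$. Training starts from $W_0\sim\mathcal N(0,\sigma_0^2I_D)$. It returns $W_{\mathcal S}=W_0+\Delta_{\mathcal S}$ on $\mathcal S$ and $W_{\mathcal R}=W_0+\Delta_{\mathcal R}$ on $\mathcal R$. All distributions of weights are conditional on the data.

Sec. 3 allows arbitrary data. Sec. 4 uses the CNN studied by Tang and Khanna, with two patches and noise orthogonal to the signal as in Cao et al. (2022). A sample has a uniform label $y\in\{\pm1\}$ and patches $y\varphi,\xi\in\mathbb R^{d+1}$. The signal $\varphi$ occupies one coordinate, and $\xi$ is standard Gaussian on the other $d$. The network is
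$$
f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\sigma(\langle w_{j,r},y\varphi\rangle)+\sigma(\langle w_{j,r},\xi\rangle)\big],
$$
where $\sigma$ is ReLU and $\sigma'(0)=1$. Thus $D=2m(d+1)$. The loss is $\log(1+e^{-yf})$.

SGD takes steps of size $\eta$ on the average loss $\mathcal L_I$ of a batch $I$ of size $B$. SAM (Foret et al., 2021) evaluates that gradient at $W+\tau\nabla\mathcal L_I/\|\nabla\mathcal L_I\|$. Under either optimizer,
$$
w_{j,r}=w_{j,r}^0+j\kappa_{j,r}\frac{\varphi}{\|\varphi\|^2}+\frac1d\sum_{i=1}^n\zeta_{j,r,i}\,\xi_i. \tag{1}
$$
The vector $\zeta_{j,r}\in\mathbb R^n$ records noise memorization. In a run on $\mathcal R$, its entries on $\mathcal F$ are zero.

### 2.2 The Edit Size of Exact Unlearning

An unlearner $\mathcal U$ is a randomized map on weights that may depend on $\mathcal S$ and $\mathcal F$. It is *exact* if $\mathcal U(W_{\mathcal S})$ has the distribution of $W_{\mathcal R}$. We study
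$$
\operatorname{Edit}=\inf_{\mathcal U\text{ exact}}\mathbb E\|\mathcal U(W_{\mathcal S})-W_{\mathcal S}\|_0 .
$$
This is the transport distance $\bar d(W_{\mathcal S},W_{\mathcal R})$ between the two distributions under Hamming cost. Every coupling defines an unlearner by conditioning, so access to training records does not lower it.

For $g\sim\mathcal N(0,1)$, put
$$
h(t)=\mathbb P(2|g|\le|t|),\qquad \Gamma(u)=\sum_{a=1}^D h(u_a/\sigma_0).
$$
Here $h(t)$ is the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(t,1)$. It is concave on $[0,\infty)$. Consequently, $\Gamma$ is subadditive and
$$
\Gamma(u)\le\frac{\|u\|_1}{\sqrt{2\pi}\,\sigma_0}\le\frac{\sqrt D\,\|u\|_2}{\sqrt{2\pi}\,\sigma_0}. \tag{2}
$$

### 2.3 The Rank of Training

**Definition 2.1.** A procedure with output $W_0+\Delta$ has *rank* at most $q$, where $1\le q\le D$, if the following hold.

1. It reads $W_0$ only through $q$ adaptively chosen linear measurements. The update $\Delta$ is a function of the *transcript*, meaning the answers and an independent random seed.
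2. For fixed data, $\Delta$ lies in the image of a fixed polynomial map $\mathbb R^q\to\mathbb R^D$ of degree at most two.

**Linear models and the CNN.** Gradients depend only on inner products with the training inputs or patches, and lie in their span. SGD and SAM therefore have rank at most $n$ for linear models and $2m(n+1)$ for the CNN. These bounds hold for any training time.

**Deep networks.** Suppose each weight matrix, of size $p_l\times p_l'$, is used in at most $N$ forward and $N$ backward matrix-vector products during training. Each product needs $p_l$ or $p'_l$ measurements of the initial matrix. The update from SGD, momentum or SAM has matrix rank at most $N$. Both conditions hold with $q=N\sum_l(p_l+p'_l)$, so $q/D\le 2N/\text{(smallest matrix dimension)}$. Smoothness and lazy training are not required.

## 3 Sparse Exact Unlearning

### 3.1 The Edit Law

**Theorem 3.1.** *(Edit law).* Suppose training on $\mathcal S$ and on $\mathcal R$ has rank at most $q$. For an absolute constant $C$,
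$$
\Big|\operatorname{Edit}-\inf\mathbb E\,\Gamma(\Delta_{\mathcal S}-\Delta_{\mathcal R})\Big|\le C\sqrt{Dq},
$$
where the infimum is over couplings of the two updates.

App. D.1 contains the proof. Edit is defined through exact equality of real numbers, whereas $\Gamma$ is Lipschitz. **An approximate description of training therefore determines the cost of exact unlearning.** A weight whose learned update differs by $u_a$ contributes $h(u_a/\sigma_0)$ edits. This contribution is linear for small differences and saturates beyond the initialization scale.

### 3.2 Sparse Reflection

Suppose a dense procedure proposes to change $W$ to $\widetilde W=W+u$. Let $V$ be the span of all measurements made by pretraining and by this procedure. Given the transcript, $W$ is Gaussian, with a known mean $\mu$ and covariance $\sigma_0^2P_{V^\perp}$.

We choose a small slack set $A$ of coordinates. For each $a\notin A$, we find a short vector $v_a\in V^\perp$ that equals the coordinate vector $e_a$ outside $A$. App. D.1.1 gives the construction.

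**Algorithm 1 (Sparse Reflection).**

1. Add $u-\sum_{a\notin A}u_av_a$, which is supported on $A$, to both $W$ and $\mu$.
2. For each $a\notin A$ with $u_a\ne0$, set
$$
v=u_av_a,\qquad t=\|v\|/\sigma_0,\qquad z=\langle W-\mu,v\rangle/(\sigma_0\|v\|).
$$
With probability $(1-e^{tz-t^2/2})_+$, add $(1-2z/t)v$ to $W$. In either case, add $v$ to $\mu$.
3. Return the resulting weights $W'$.

**Theorem 3.2.** *(Lossless sparsification).* Suppose $W-W_0$ and $\widetilde W-W_0$ are functions of one transcript with $q$ measurements. Then $W'$ has exactly the distribution of $\widetilde W$, and
$$
\mathbb E\|W'-W\|_0\le N^*:=\Big(\sqrt{\mathbb E\,\Gamma(\widetilde W-W)}+\sqrt q\Big)^2 .
$$
For any $\delta\in(0,1)$, one can also draw a mask in advance, using only the transcript and fresh coins, that contains all edits with probability at least $1-\delta$. Its expected size is at most $3(1+\sqrt{2\log(D/\delta)})N^*$.

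App. D.2 contains the proof. Taking $\widetilde W$ to be the result of retraining from the stored initialization gives an exact unlearner. Theorem 3.2 is finer than the upper bound in Theorem 3.1, and it can be tight for a single deletion.

**Corollary 3.2.1.** *(Least squares).* Let $X_{\mathcal S}\in\mathbb R^{n\times D}$ have full row rank, and suppose any $n-k$ columns of $X_{\mathcal R}$ are independent. Run gradient descent on squared loss to convergence, and put $u=X_{\mathcal S}^+y_{\mathcal S}-X_{\mathcal R}^+y_{\mathcal R}$. Then
$$
\max\{\Gamma(u),\,n-k+1\}\le\operatorname{Edit}\le\Big(\sqrt{\Gamma(u)+\sqrt{Dk}/\pi}+\sqrt n\Big)^2 .
$$
In particular, take independent standard Gaussian features, $D\ge2n$, $\sigma_0=D^{-1/2}$ and $k=1$. With probability tending to one as $D\to\infty$, $\operatorname{Edit}=\Theta(n+|e|\sqrt D)$ whenever the leave-one-out residual $e$ of the minimum-norm fit satisfies $1\le|e|\le\sqrt D$.

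App. D.3 contains the proof. The residual is the regression analogue of the memorization score that Tang and Khanna use to rank forget sets.

### 3.3 Replacing Rank with Sharpness

Long training on many samples can have full rank. A version of the law survives when little curvature is accumulated.

Consider $T$ steps of SGD with a fixed batch order. Let $H_t$ be the batch Hessian at $W_t$, with positive and negative parts $H_t^\pm\succeq0$. Let $J_t=\partial W_t/\partial W_0$, and define
$$
K=\eta\sum_{t<T}\mathbb E\big[\operatorname{tr}H_t^++\|J_t\|_{\rm op}^2\operatorname{tr}H_t^-\big].
$$

**Theorem 3.3.** *(Edit law under flatness).* Suppose every batch loss is $C^2$ and satisfies $\eta\|\nabla^2\mathcal L_I\|_{\rm op}\le1/2$ everywhere. Then
$$
\big|\operatorname{Edit}-\Gamma(\mathbb EW_{\mathcal S}-\mathbb EW_{\mathcal R})\big|\le\sqrt{DK_{\mathcal S}}+\sqrt{DK_{\mathcal R}} .
$$

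App. D.4 contains the proof. For convex losses, $K$ is the accumulated Hessian trace. For example, logistic regression on unit-norm features has $K\le\eta T/4$, for every $n$ and $D$.

## 4 SGD and SAM on the Signal-Noise CNN

### 4.1 Memorization Determines the Edit Size

**Theorem 4.1.** *(Arctangent law).* Let $n\le d$. With probability at least $1-e^{-n}$ over the data, every schedule of SGD and SAM steps satisfies
$$
\left|\frac{\operatorname{Edit}}D-\inf\mathbb E\,\frac1{2m}\sum_{j,r}\frac2\pi\arctan\frac{\|\zeta_{j,r}^{\mathcal S}-\zeta_{j,r}^{\mathcal R}\|_2}{2\sigma_0d}\right|\le C\sqrt{\frac nd},
$$
where the infimum is over couplings of the two runs.

App. D.5 contains the proof.

### 4.2 SAM Localizes Exact Unlearning

We now train both optimizers until the training loss is at most a fixed $\epsilon$. Assumption D.1 specifies the regime, in which $d\to\infty$ and a constant fraction of the data is forgotten. Write
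$$
\chi=\frac{\sqrt n}{\sigma_0d}.
$$

**Theorem 4.2.** *(Edit size after SGD and SAM).* Under Assumption D.1, the following hold with probability $1-o(1)$ over the data. Each run reaches loss $\epsilon$ with probability at least $1-1/d$, and
$$
\frac{\operatorname{Edit}_{\rm SGD}}D=\Theta(\min\{1,\chi\}),\qquad
\frac{\operatorname{Edit}_{\rm SAM}}D=O\Big(\sqrt{\frac{n\log d}d}\Big).
$$
If $\chi\to\infty$, then $\operatorname{Edit}_{\rm SGD}/D\to1$.

App. D.6 contains the proof. The initialization condition of Tang and Khanna requires $\chi$ to be large. At that scale, **the pretraining optimizer decides whether localized exact unlearning is possible.**

### 4.3 Sampled Masks Succeed Where Thresholded Masks Fail

A *threshold method* selects, for each filter, a vector $g$ in the span of the training patches and a level $t\ge0$. Its mask is $\{a:|g_a|>t\}$, $\{a:|g_a|<t\}$, or the complement of either. It changes masked weights arbitrarily. Outside the mask, it may add the coordinates of any vector in the span of the retain patches.

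All gradients lie in the corresponding spans. This class therefore includes SalUn and Sharp MinMax, run without weight decay.

**Theorem 4.3.** *(Failure of threshold masks).* Under Assumption D.1 with SGD training, fix $\alpha\in(0,1)$. With probability $1-o(1)$ over the data, every threshold method that leaves at least $\alpha D$ weights outside its mask has total variation distance $1-o(1)$ from retraining.

App. D.7 contains the proof. In contrast, Theorem 3.2 and the estimates in App. D.6 give a sampled mask of expected density $O(\chi\sqrt{\log d})$ with total variation error $1/d$. When $\chi\sqrt{\log d}\to0$, **a sampled mask of vanishing density succeeds, while a threshold mask covering 99% of the weights fails.** There are so few threshold masks that a test can inspect the unmasked weights of all of them.

## 5 Conclusion

When training has low rank or low accumulated sharpness, the number of edits needed for exact unlearning is determined by the learned update, measured against the initialization. Sparse Reflection achieves this cost in the low-rank case. In the signal-noise CNN, the law turns SAM's suppression of noise memorization into a guarantee relative to retraining. It also gives a reason to sample unlearning masks instead of thresholding them.

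## References

- Anthony and Bartlett (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge.
- Avron and Boutsidis (2013). Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*
- Bai, Zheng, Yeh and Bullins (2026). Spectral saliency for machine unlearning. arXiv:2608.15548.
- Beigi, Etesami, Mahmoody and Najafi (2025). New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*
- Bourtoule et al. (2021). Machine unlearning. *IEEE S&P.*
- Cao, Chen, Belkin and Gu (2022). Benign overfitting in two-layer convolutional neural networks. *NeurIPS.*
- Chen et al. (2023). Why does sharpness-aware minimization generalize better than SGD? *NeurIPS.*
- Duvenaud, Maclaurin and Adams (2016). Early stopping as nonparametric variational inference. *AISTATS.*
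- Fan et al. (2024). SalUn: Empowering machine unlearning via gradient-based weight saliency in both image classification and generation. *ICLR.*
- Foret, Kleiner, Mobahi and Neyshabur (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR.*
- Habbati, Merlo, Verderame and Guerar (2026). Gradient concentration, not weight saliency, explains representation-level class unlearning. arXiv:2607.21353.
- Kou, Chen, Chen and Gu (2023). Benign overfitting in two-layer ReLU convolutional neural networks. *ICML.*
- Marton (1996). Bounding $\bar d$-distance by informational divergence. *Ann. Probab.*
- Mavrothalassitis, Puigdemont, Levi and Cevher (2025). Ascent fails to forget. arXiv:2509.26427.
- Melamed, Yehudai and Vardi (2025). Provable unlearning with gradient ascent on two-layer ReLU neural networks. arXiv:2510.14844.
- Mikhalev and Oseledets (2018). Rectangular maximum-volume submatrices and their applications. *Linear Algebra Appl.*
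- Radić, Singhal and Sanyal (2026). Why forget-only unlearning needs memorization. arXiv:2610.10519.
- Tang and Khanna (2025). Sharpness-aware machine unlearning. arXiv:2506.13715.
- Ullah, Mai, Rao, Rossi and Arora (2021). Machine unlearning via algorithmic stability. *COLT.*
- Vershynin (2018). *High-Dimensional Probability.* Cambridge.
- Yu et al. (2024). Language models are Super Mario: Absorbing abilities from homologous models as a free lunch. *ICML.*

## A Related Works

### A.1 Machine Unlearning

The closest conceptual predecessor is Ullah et al. (2021). They formulate exact unlearning as optimal transport and use reflection couplings for noisy SGD. Their cost records whether the model changes at all. Ours counts coordinates, and remains informative when the two distributions are mutually singular.

Melamed et al. (2025) certify an ascent step through approximate optimality conditions, and Mavrothalassitis et al. (2025) exhibit failures of descent-ascent. Radić et al. (2026) bound the information that a model must store to support deletion. To our knowledge, the optimal number of edited weights had not been characterized.

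### A.2 Sparse Updates and Transport

Bai et al. (2026) justify saliency thresholding through conflict between retain and forget gradients. Habbati et al. (2026) find empirically that saliency and random masks behave similarly at the representation level. DARE (Yu et al., 2024) randomly drops and rescales update coordinates, which preserves the update in expectation. Sparse Reflection preserves the whole distribution of the resulting weights.

Transport from product measures is studied by Marton (1996) and, algorithmically, by Beigi et al. (2025). Our proofs also borrow Gaussian conditioning (Bolthausen, 2014), volume-based subset selection (Avron and Boutsidis, 2013; Mikhalev and Oseledets, 2018), and entropy tracking along SGD (Duvenaud et al., 2016).

### A.3 Sharpness-Aware Minimization

The mechanism by which SAM deactivates noise units is due to Chen et al. (2023). Their theorem runs SAM for an initial phase and then switches to SGD. App. D.6 proves the version that we need, with a radius tied to the initialization and SAM used throughout.

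## B Limitations

Our results count changed weights and do not claim faster unlearning. Sparse Reflection needs a dense update as input, and for nonlinear networks an exact one may require retraining. The guarantee concerns the released weights, not an observer who holds both versions.

The deep-network rank bound is useful only when width exceeds the number of forward products. Theorem 3.3 avoids this restriction but needs smoothness. Sec. 4 assumes a one-coordinate signal, which matters because edit size depends on the basis. We do not cover adaptive SAM, and we report no experiments.

## C Table of Notations

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $D$ | number of weights | $q$ | rank of training |
| $\bar d$ | Hamming transport distance | $\Gamma$ | coordinatewise edit cost |
| $P_V$ | projection onto $V$ | $K$ | accumulated sharpness |
| $\kappa,\zeta$ | signal and noise coefficients | $\chi$ | $\sqrt n/(\sigma_0d)$ |

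## D Detailed Formulations and Proofs

The following assumption is used only for Theorems 4.2 and 4.3.

**Assumption D.1.** Fix $\epsilon,c_0\in(0,1/2)$ and let $d\to\infty$. Put $L=\log d$, $\theta=\sigma_0\sqrt d$ and $\gamma=\eta d/(Bm)$.

1. We have $L=o(\min\{m,n\})$ and $m\le d$.
2. The forget indices are independent of the data, and $c_0n\le k\le n/2$.
3. We have $\|\varphi\|\ge1$ and $n^2\|\varphi\|^2L^3=o(d)$.
4. We have $\theta=o(1/L)$, $\gamma=o(\theta)$ and $\tau=\sigma_0\sqrt{Bm}\,L$.
5. Each epoch partitions the training set into batches of size $B$, independently of $W_0$. Training stops after the first epoch with loss at most $\epsilon$, or after $\lceil d/\gamma\rceil$ epochs.

Besides Gaussian concentration and the Gaussian Poincaré inequality, we use four standard facts.

**(F1)** The distance $\bar d$ satisfies the triangle inequality. It is at least the sum of the total variation distances between coordinate marginals, with equality for product measures.

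**(F2)** If $\nu$ is a product measure on $\mathbb R^D$, then $\bar d(\mu,\nu)\le\sqrt{D\,\mathrm{KL}(\mu\|\nu)/2}$ (Marton, 1996).

**(F3)** For $N\ge p$ polynomials of degree at most $s$ in $p$ variables, the vector of indicators of positivity takes at most $2(2esN/p)^p$ values (Anthony and Bartlett, 1999, Theorem 8.3). Hence sets defined by one inequality, polynomial of bounded degree in $p$ parameters, have VC dimension $O(p)$.

**(F4)** For independent $X_1,\dots,X_N$ and a class $\mathcal C$ of VC dimension at most $p$,
$$
\mathbb E\sup_{E\in\mathcal C}\Big|\sum_a\big(\mathbf 1\{X_a\in E\}-\mathbb P(X_a\in E)\big)\Big|\le C\sqrt{Np}.
$$
This is Theorem 8.3.23 of Vershynin (2018), whose symmetrization and chaining proof does not need identical distributions. By bounded differences, the supremum exceeds its mean by $\sqrt{Nx/2}$ with probability at most $e^{-x}$.

### D.1 Proof of Theorem 3.1

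**Lemma D.2.** *(Shifting a degenerate Gaussian).* Let $\dim V=q$, $W\sim\mathcal N(\mu,\sigma_0^2P_{V^\perp})$ and $u\in\mathbb R^D$. With a suitable slack set, Algorithm 1 returns $W'\sim\mathcal N(\mu+u,\sigma_0^2P_{V^\perp})$, and
$$
\mathbb E\|W'-W\|_0\le(\sqrt{\Gamma(u)}+\sqrt q)^2 .
$$

We first derive the theorem from this lemma.

**Conditioning.** Orthonormalize the measurement directions as they are chosen, replacing a redundant one by a new direction. If the unmeasured part of $W_0$ is isotropic Gaussian, its component along the next direction is independent of the remainder. By induction, the $q$ answers are independent $\mathcal N(0,\sigma_0^2)$ variables. Given the transcript,
$$
W_0+\Delta\sim\mathcal N(\Delta+P_VW_0,\ \sigma_0^2P_{V^\perp}). \tag{3}
$$

**Upper bound.** Draw $g\sim\mathcal N(0,I_D)$ independently. Given $g$ and the transcript, apply Lemma D.2 to (3) with $u=P_V(\sigma_0g-W_0)$. After averaging over $g$, the output has conditional distribution $\mathcal N(\Delta,\sigma_0^2I)$.

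Since $\mathbb E\|u\|^2=2q\sigma_0^2$, (2) gives $\mathbb E\Gamma(u)\le\sqrt{Dq/\pi}$. Using $q\le\sqrt{Dq}$, we obtain
$$
\bar d(W_0+\Delta,\ \Delta+\sigma_0g)\le4\sqrt{Dq}.
$$
Now fix any coupling of the updates. Applying (F1) conditionally on them couples $\Delta_{\mathcal S}+\sigma_0g$ with $\Delta_{\mathcal R}+\sigma_0g'$ at cost $\mathbb E\Gamma(\Delta_{\mathcal S}-\Delta_{\mathcal R})$. The triangle inequality proves the upper bound with $C=8$.

**Lower bound.** Take any coupling $(W,W')$ of the trained and retrained weights. By sampling from conditional distributions, write $W=W_0+\Delta_{\mathcal S}$ and $W'=W_0'+\Delta_{\mathcal R}$, where each run has its correct distribution. The two runs may be arbitrarily dependent.

Put $u=\Delta_{\mathcal S}-\Delta_{\mathcal R}$ and
$$
N_\pm(u,x)=\sum_a\mathbf 1\{u_a(x_a\pm u_a/2)>0\}.
$$
If $W_a=W'_a$, then $W_{0,a}+u_a/2=W'_{0,a}-u_a/2$. Therefore
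$$
\|W-W'\|_0\ge N_+(u,W_0)-N_-(u,W'_0). \tag{4}
$$
For a deterministic $u$, the right side has expectation $\Gamma(u)$. Indeed, a coordinate with $u_a\neq0$ contributes $\mathbb P(|g|\le|u_a|/2\sigma_0)$ for a scalar standard Gaussian $g$.

The actual $u$ depends on both initializations, so we need this estimate uniformly. By Definition 2.1, $u$ is a polynomial of degree at most two in $2q$ parameters. By (F3), each class of sets $\{(a,x):u_a(x\pm u_a/2)>0\}$ has VC dimension $O(q)$.

Apply (F4) to the independent points $(a,W_{0,a})$, and separately to $(a,W'_{0,a})$. Taking expectations in (4) gives
$$
\mathbb E\|W-W'\|_0\ge\mathbb E\,\Gamma(\Delta_{\mathcal S}-\Delta_{\mathcal R})-C\sqrt{Dq}.\qquad\blacksquare
$$

#### D.1.1 Proof of Lemma D.2

Assume $u\ne0$, write $\Gamma=\Gamma(u)$, and put $b=q+\lfloor\sqrt{q\Gamma}\rfloor$. If $b\ge D$, take $A=[D]$, so that the algorithm simply adds $u$. Otherwise we proceed as follows.

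**Slack set.** Let $x_1,\dots,x_D\in\mathbb R^q$ be the rows of a matrix whose columns are an orthonormal basis of $V$. Choose $A$ of size $b$ to maximize $\det G$, where $G=\sum_{c\in A}x_cx_c^\top$. The maximum is positive. For $a\notin A$, set
$$
v_a=e_a-\sum_{c\in A}(x_c^\top G^{-1}x_a)e_c .
$$
Then $v_a\in V^\perp$ and $\|v_a\|^2=1+x_a^\top G^{-1}x_a$.

Let $G'=G+x_ax_a^\top$, so $\det G'=\|v_a\|^2\det G$. The $b+1$ numbers $x_c^\top G'^{-1}x_c$, for $c\in A\cup\{a\}$, sum to $q$. Removing the index with the smallest one leaves determinant at least $(1-\frac q{b+1})\det G'$. Maximality of $A$ gives
$$
1\le\|v_a\|\le\sqrt{1+\frac q{b+1-q}}\le1+\frac12\sqrt{q/\Gamma}. \tag{5}
$$

**Distribution.** We show that $W\sim\mathcal N(\mu,\sigma_0^2P_{V^\perp})$ holds for the current $W$ and $\mu$ throughout. Step 1 preserves this property.

In step 2, $v\in V^\perp$, so $z$ has the standard Gaussian density $\phi$ and is independent of the component of $W$ orthogonal to $v$. The mass that stays has density $\min\{\phi(z),\phi(z-t)\}$. The moving mass has density $(\phi(z)-\phi(z-t))_+$. The move $z\mapsto t-z$ turns it into $(\phi(z-t)-\phi(z))_+$.

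The total density is $\phi(z-t)$, so the mean has shifted by $v$. The move occurs with probability $h(t)$. At the end, the mean has shifted by $u$.

**Cost.** A coordinate $a\notin A$ can change only at its own step. Put $t_a=|u_a|\|v_a\|/\sigma_0$. Concavity gives $h(t_a)\le\|v_a\|h(u_a/\sigma_0)$. By (5), the expected number of edits is at most
$$
b+\sum_{a\notin A}h(t_a)\le q+\tfrac32\sqrt{q\Gamma}+\Gamma\le(\sqrt\Gamma+\sqrt q)^2 .\qquad\blacksquare \tag{6}
$$

**Remark D.3.** A polynomial number of arithmetic operations suffices if we lose a factor $\sqrt2$. Greedy pivoting gives a starting set with $\det G\ge D^{-q}$. Exchange one index whenever this doubles the determinant. Since $\det G\le1$, there are at most $q\log_2D$ exchanges, after which the upper bounds in (5) hold with an extra factor $\sqrt2$.

### D.2 Proof of Theorem 3.2

Given the transcript, $u=\widetilde W-W$ is fixed and $W$ has distribution (3). Lemma D.2 shows that $W'$ and $\widetilde W$ have the same conditional distribution. The cost bound follows from Jensen's inequality.

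For the mask, implement step 2 with independent uniform variables $U_a\in[0,1]$, moving when $U_a$ is below the stated probability. Put $\Lambda=\sqrt{2\log(D/\delta)}$ and
$$
p_a=\min\{1,(1+\Lambda)t_a\},\qquad M=A\cup\{a\notin A:U_a<p_a\}.
$$
Every value of $z$ computed by the algorithm is standard Gaussian. All are therefore at least $-\Lambda$, except with probability $\delta$. On this event, the move probability at $a$ is at most $\min\{1,\Lambda t_a+t_a^2/2\}\le p_a$. Thus every edit lies in $M$.

Concavity and $h(1)>1/3$ give $\min\{1,t\}\le3h(t)$. Hence $p_a\le3(1+\Lambda)h(t_a)$, and (6) bounds $\mathbb E|M|$. ∎

### D.3 Proof of Corollary 3.2.1

Let $P_{\mathcal S}$ and $P_{\mathcal R}$ project onto the two row spaces. Gradient descent returns $W_{\mathcal S}=X_{\mathcal S}^+y_{\mathcal S}+(I-P_{\mathcal S})W_0$, and similarly on $\mathcal R$.

**Upper bound.** With a shared initialization, the two runs use $n$ measurements and differ by $u-QW_0$. Here $Q=P_{\mathcal S}-P_{\mathcal R}$ is a projection of rank $k$. By (2),
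$$
\mathbb E\Gamma(QW_0)\le\frac1\pi\sum_a\sqrt{Q_{aa}}\le\frac{\sqrt{Dk}}\pi .
$$
Subadditivity and Theorem 3.2 give the bound.

**Lower bound.** The $a$-th marginals are Gaussian, with means differing by $u_a$ and variances at most $\sigma_0^2$. Testing at their midpoint shows that their total variation distance is at least $h(u_a/\sigma_0)$. By (F1), $\operatorname{Edit}\ge\Gamma(u)$.

Under any coupling, $X_{\mathcal R}(W_{\mathcal S}-W_{\mathcal R})=0$. The difference is almost surely nonzero, because $W_{\mathcal R}$ interpolates $\mathcal F$ with probability zero. The column assumption forces at least $n-k+1$ nonzero entries.

**One sample.** For the deleted sample $(x,y)$, we have $u=e\,x^\perp/\|x^\perp\|^2$, where $x^\perp=(I-P_{\mathcal R})x$ and $e=y-\langle x,X_{\mathcal R}^+y_{\mathcal R}\rangle$. The direction of $x^\perp$ is uniform, and its squared norm is chi-squared with $D-n+1$ degrees of freedom.

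With probability tending to one, $\|x^\perp\|^2=\Theta(D)$ and a constant fraction of its coordinates are bounded away from zero. These coordinates give $\Gamma(u)=\Omega(|e|\sqrt D)$, and (2) gives the reverse bound. ∎

### D.4 Proof of Theorem 3.3

Each step is the identity minus a $1/2$-Lipschitz $C^1$ map. Hence $W_0\mapsto W_T$ is a bi-Lipschitz diffeomorphism. It changes differential entropy by $\mathbb E\log\det J_T$. The Gaussian Poincaré inequality gives $\mathbb E\|W_T-\mathbb EW_T\|^2\le\sigma_0^2\mathbb E\|J_T\|_F^2$. Therefore
$$
\mathrm{KL}\big(W_T\,\|\,\mathcal N(\mathbb EW_T,\sigma_0^2I)\big)\le\mathbb E\Psi(J_T),\qquad
\Psi(J)=\tfrac12\|J\|_F^2-\tfrac D2-\log\det J .
$$

We have $\Psi(J_0)=0$ and $J_{t+1}=(I-\eta H_t)J_t$. If $(x_i,b_i)$ are the orthonormal eigenpairs of $\eta H_t$, then
$$
\Psi(J_{t+1})-\Psi(J_t)=\sum_i\Big[\big(-x_i+\tfrac12x_i^2\big)\|J_t^\top b_i\|^2-\log(1-x_i)\Big].
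$$
A summand is at most $2x_i$ when $0\le x_i\le1/2$. It is at most $\frac54|x_i|\|J_t\|_{\rm op}^2$ when $-1/2\le x_i<0$. The divergence is therefore at most $2K$.

By (F2), each run is within $\sqrt{DK}$ of its Gaussian approximation in $\bar d$. By (F1), the two Gaussians are at distance $\Gamma(\mathbb EW_{\mathcal S}-\mathbb EW_{\mathcal R})$. The triangle inequality gives both bounds. ∎

### D.5 Proof of Theorem 4.1

For the $d$ noise coordinates, the vectors $\xi^{(a)}=(\xi_{1,a},\dots,\xi_{n,a})$ are independent standard Gaussians. Let $g,g'$ be independent scalar standard Gaussians. By (F3) and (F4), with probability at least $1-e^{-n}$,
$$
\sup_{c\in\mathbb R^n,\ t\ge0}\Big|\frac1d\#\{a:|\langle c,\xi^{(a)}\rangle|<t\}-\mathbb P(\|c\||g'|<t)\Big|\le C\sqrt{n/d}. \tag{7}
$$

Put $t=2\sigma_0d|g|$, take complements, and average over $g$. Since $g/g'$ is Cauchy, we obtain, uniformly in $c$,
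$$
\frac1d\sum_ah\Big(\frac{\langle c,\xi^{(a)}\rangle}{\sigma_0d}\Big)=\frac2\pi\arctan\frac{\|c\|}{2\sigma_0d}+O(\sqrt{n/d}). \tag{8}
$$
Apply this to $c=\zeta_{j,r}^{\mathcal S}-\zeta_{j,r}^{\mathcal R}$. The signal coordinate adds at most one to $\Gamma$ per filter. Theorem 3.1 with $q=2m(n+1)$ completes the proof. ∎

### D.6 Proof of Theorem 4.2

Constants may depend on $\epsilon$ and $c_0$. All asymptotic estimates are uniform over indices and steps. Write
$$
z_{j,r,i}=\langle w_{j,r},\xi_i\rangle,\qquad s_{j,r}=\langle w_{j,r},j\varphi\rangle=s^0_{j,r}+\kappa_{j,r}.
$$

**Data.** Let $G_{ii'}=\langle\xi_i,\xi_{i'}\rangle/d$. With probability $1-o(1)$, (7) holds, each class makes up at least $2/5$ of both $\mathcal R$ and $\mathcal F$, and all entries of $G-I$ are $O(\sqrt{L/d})$. Thus, for some $\omega=O(n\sqrt{L/d})=o(1/L)$,
$$
\|G-I\|_{\rm op}\le\omega,\qquad |z_{j,r,i}-z^0_{j,r,i}-\zeta_{j,r,i}|\le\omega\|\zeta_{j,r}\|_\infty. \tag{9}
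$$

**Initialization.** Call a triple $(j,r,i)$ *good* if $j=y_i$ and $z^0_{j,r,i}\ge\theta$. For a large absolute constant $C_0$, the following hold with probability at least $1-1/d$.

- (I1) All $|z^0_{j,r,i}|\le C_0\theta\sqrt L$ and all $|s^0_{j,r}|\le C_0\sigma_0\|\varphi\|\sqrt L$.
- (I2) Each sample belongs to at least $m/10$ good triples.
- (I3) Each class has at least $m/10$ filters with $s^0_{j,r}\ge\sigma_0\|\varphi\|$.
- (I4) Each filter forms good triples with at least $k/30$ forget samples.

The first three follow from Gaussian tails, Chernoff bounds and $\mathbb P(g\ge1)>0.15$.

For (I4), write $z^0_{j,r,\cdot}=\theta G^{1/2}g$ with $g\sim\mathcal N(0,I_n)$. With probability $1-e^{-\Omega(n)}$, we have $\|g\|\le2\sqrt n$, and at least a tenth of the class-$j$ forget samples have $g_i\ge1.1$. Since $\|(G^{1/2}-I)g\|\le2\omega\sqrt n$, only $o(n)$ coordinates move by more than $0.1$. A union bound over filters gives (I4).

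**Updates.** Let $\lambda_i=(1+e^{y_if(W,x_i)})^{-1}$. A step on batch $I$ adds
$$
\gamma jy_i\lambda_i\sigma'(z_{j,r,i})\ \text{ to }\zeta_{j,r,i}\ \ (i\in I),\qquad
\frac{\gamma\|\varphi\|^2}d\sum_{i\in I}\lambda_i\sigma'(jy_is_{j,r})\ \text{ to }\kappa_{j,r}.
$$
For SAM, $\lambda_i$ and $\sigma'$ are evaluated at the perturbed weights. In both cases, $jy_i\zeta_{j,r,i}$ and $\kappa_{j,r}$ start at zero and never decrease. In one epoch they grow by at most $\gamma$ and $\gamma':=\gamma n\|\varphi\|^2/d=o(\gamma)$, respectively.

Whenever $\|\zeta\|_\infty=O(1)$, these signs, (9) and (I1) give
$$
y_if(W,x_i)=\frac1m\sum_r(\kappa_{y_i,r}+\zeta_{y_i,r,i})+o(1). \tag{10}
$$
Put $\nu=\log(2/\epsilon)$ and $C_1=400\nu/\epsilon$. A margin at most $\nu+o(1)$ gives $\lambda_i\ge\epsilon/3$. If all margins are at least $\nu-o(1)$, the loss is at most $\epsilon$.

**SGD.** Consider the first $\lfloor C_1/\gamma\rfloor$ epochs on either dataset. Here $\|\zeta\|_\infty\le C_1$ and $\kappa=o(1)$. By (10), $\lambda_i\ge c$ for a constant $c>0$.

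Good triples of training samples stay active. Indeed, if they were active for $t$ epochs, then throughout the next epoch
$$
z_{j,r,i}\ge\theta+c\gamma t-\omega\gamma(t+1)>0 .
$$
By (I2), $\frac1m\sum_r\zeta_{y_i,r,i}$ gains at least $\epsilon\gamma/30$ per epoch until it exceeds $\nu$. Training therefore stops within this horizon.

At the stopping epoch $t$, the loss is below $1/2$, so some margin exceeds $0.43$. By (10), $\gamma t\ge0.4$. Every good triple of a training sample then has $\zeta_{j,r,i}\ge0.4c$. By (I4), every filter of the run on $\mathcal S$ satisfies
$$
\|(\zeta^{\mathcal S}_{j,r,i})_{i\in\mathcal F}\|_2=\Omega(\sqrt n). \tag{11}
$$

These entries vanish in the run on $\mathcal R$, and all entries are bounded by $C_1$. Under any coupling, with probability at least $1-2/d$, every filter thus has $\|\zeta^{\mathcal S}_{j,r}-\zeta^{\mathcal R}_{j,r}\|_2=\Theta(\sqrt n)$.

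Theorem 4.1 now gives $\operatorname{Edit}_{\rm SGD}/D=\frac2\pi\arctan\Theta(\chi)+O(\sqrt{n/d})$. The error is negligible because $\sqrt{n/d}=\theta\chi=o(\min\{1,\chi\})$. By (8), the same upper bound holds for $\mathbb E\Gamma(\Delta_{\mathcal S}-\Delta_{\mathcal R})/D$ under a shared initialization, as used in Sec. 4.3.

**SAM.** Consider the first $\lfloor C_1/\gamma'\rfloor$ epochs, during which $\kappa\le C_1$. We prove by induction on steps that
$$
\|\zeta\|_\infty\le2C_0\theta\sqrt L,\qquad \zeta_{j,r,i}=0\ \text{ on good triples}. \tag{12}
$$

Assume (12) before a step. By (9), $z=z^0+\zeta+o(\theta)$. Thus $|z|=O(\theta\sqrt L)$ and good triples are active. By (10), the unperturbed $\lambda_i$ are bounded below by a constant.

The batch has between $Bm/10$ and $2Bm$ active triples. By (9), the noise part of its gradient has squared norm $\Theta(d/(Bm))$. The signal part has squared norm at most $2\|\varphi\|^2/m$, which is of smaller order. Hence $\|\nabla\mathcal L_I\|=\Theta(\sqrt{d/(Bm)})$.

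In the normalization of (1), the perturbation has noise coefficients
$$
-\frac{\tau d}{Bm\|\nabla\mathcal L_I\|}\,jy_i\lambda_i\sigma'(z_{j,r,i})=-jy_i\,\Theta(\theta L)\,\sigma'(z_{j,r,i}),\qquad i\in I.
$$
Since $\omega L=o(1)$, the perturbed preactivations for $i\in I$ satisfy
$$
\hat z_{j,r,i}=z_{j,r,i}-jy_i\,\Theta(\theta L)\,\sigma'(z_{j,r,i})+o(\theta). \tag{13}
$$
There are three cases.

- If $j=y_i$ and $z\ge0$, then $\hat z<0$, so $\zeta$ does not move. This covers the good triples.
- If $j=y_i$ and $z<0$, then $0\le\zeta\le C_0\theta\sqrt L+o(\theta)$, and $\zeta$ increases by at most $\gamma=o(\theta)$.
- If $j=-y_i$, then $\zeta\le0$ moves only when $\hat z\ge0$. By (13), this requires $z\ge-o(\theta)$. Hence $\zeta\ge-C_0\theta\sqrt L-o(\theta)$ before it decreases by at most $\gamma$.

Each case preserves (12).

It remains to show that SAM reaches the target loss. Its perturbation changes $s_{j,r}$ by at most
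$$
\frac{\tau\|\varphi\|^2}{m\|\nabla\mathcal L_I\|}=O\Big(\sigma_0\|\varphi\|\cdot\frac{LB\|\varphi\|}{\sqrt d}\Big)=o(\sigma_0\|\varphi\|).
$$
The filters in (I3) therefore stay active on their own class's signal. Together with (13) and $\theta L=o(1)$, this also shows that the perturbation changes batch margins by $o(1)$.

Each class has at least $n/5$ training samples. Thus $\frac1m\sum_r\kappa_{j,r}$ gains at least $\epsilon\gamma'/150$ per epoch until it exceeds $\nu$. Training stops within the horizon, and both horizons above are shorter than $d/\gamma$.

Finally, with probability at least $1-2/d$, (12) gives $\|\zeta_{j,r}^{\mathcal S}-\zeta_{j,r}^{\mathcal R}\|_2\le4C_0\theta\sqrt{nL}$ for every filter. Theorem 4.1 yields $\operatorname{Edit}_{\rm SAM}/D=O(\sqrt{nL/d})$. ∎

### D.7 Proof of Theorem 4.3

Condition on the data event of App. D.6, and let $V\subset\mathbb R^{d+1}$ be the span of the patches. Apply (F3) to the polynomials $\pm(g_a^2-t^2)$. The possible masks on one filter form a fixed family of size $\exp(O(nL))$.

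For a mask $M$, let $u_{M^c}$ denote $u$ with its masked coordinates set to zero. Let $\Pi_M$ project onto $\{u_{M^c}:u\in V\}$, which has dimension at most $n+1$.

Couple the unlearning run arbitrarily with a retraining run initialized at $W'_0$. By Gaussian concentration and a union bound, with probability $1-o(1)$ all filters and masks satisfy
$$
\|\Pi_Mw^0_{j,r}\|+\|\Pi_Mw'^{\,0}_{j,r}\|=O(\sigma_0\sqrt{nL})=o(\sqrt{n/d}). \tag{14}
$$
We show that the two outputs differ whenever (11) and (14) hold.

Suppose they agree. Some filter has at least $\alpha d/2$ noise coordinates outside its mask $M$. On this filter, let $u\in V$ be the pretraining update, plus the added retain vector, minus the retraining update. Agreement gives $u_{M^c}=(w'^{\,0}-w^0)_{M^c}$. Applying $\Pi_M$ and (14),
$$
\|u_{M^c}\|=\|\Pi_M(w'^{\,0}-w^0)\|=o(\sqrt{n/d}).
$$

The noise part of $u$ is $\frac1d\sum_ic_i\xi_i$, where $c$ agrees with $\zeta^{\mathcal S}_{j,r}$ on $\mathcal F$. By (11), $\|c\|=\Omega(\sqrt n)$. By (7), at most $\alpha d/4$ noise coordinates satisfy $|u_a|<\alpha\|c\|/(8d)$. At least $\alpha d/4$ unmasked coordinates are therefore at or above this level. It follows that $\|u_{M^c}\|=\Omega(\alpha^{3/2}\sqrt{n/d})$, a contradiction.

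Under every coupling, the outputs differ with probability $1-o(1)$. Their total variation distance is therefore $1-o(1)$. ∎
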